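# Sample Balancing Gives Asynchronous Decentralized Federated Learning a Staleness-Free $O(\eta^2)$ Error Floor on Strongly Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous decentralized federated learning (ADFL), a worker averages the stale models in its cache and takes a gradient step on a local sample. On Non-IID data, the bound of Ma et al. for this update has an error floor that does not vanish with the learning rate $\eta$. We lower the floor to $O(\eta^2)$ with two changes: each worker rescales $\eta$ by a fixed factor, and it trains on the local sample least represented in the averaged model. We assume a fixed connected undirected network, smooth convex sample losses and a strongly convex global loss. Neither the floor nor the admissible learning rate depends on staleness, and the bound holds on every run, even when delays depend on the samples. Under bounded staleness, a tuned $\eta$ gives error $O(\log^2T/T^2)$ after $T$ rounds. In contrast, uniform sampling, random reshuffling and all precomputed sample orders have worst-case floor $\Omega(\eta)$ and error $\Omega(1/T)$ at small constant learning rates. A two-sample variant of our rule has, up to an absolute constant, the optimal worst-case floor over fixed schedules on a family of quadratic problems on complete graphs.

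**Keywords:** Federated learning · Asynchronous · Decentralized · Sample ordering · Lower bounds

## 1 Introduction

Federated learning trains one model on data held by many workers. In its asynchronous decentralized form, no server aggregates models and no worker waits for its neighbors. Each worker uses the models it has already received, however old they are.

Ma et al. [1] analyze this scheme under the name SA-ADFL. For $L$-smooth, $\mu$-strongly convex local losses and $\eta<\mu/(2L^2)$, their Theorem 1 states
$$\mathbb E[F(\bar w_T)]-F^*\le\kappa\,(F(w_0)-F^*)+\delta .$$
The factor $\kappa$ decays geometrically. The floor $\delta$ tends to a weighted average of $\xi_i^2/(2\mu)+\eta Lg_i^*/\mu$. Here $\xi_i$ bounds $\|\nabla F_i-\nabla F\|$ everywhere, and $g_i^*$ is the second moment of the sample gradient at the minimizer of $F_i$. Three obstacles stand in the way of a smaller floor.

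- **Non-IID data.** The aggregation weights do not in general give each worker its share of the objective.
- **Uneven influence.** One model may be aggregated many times while another is overwritten unread. Samples that are used equally often can therefore carry very different weights.
- **Data-dependent timing.** If delays depend on the samples, these weights are correlated with the gradient noise.

A fixed rescaling of the learning rates removes the first obstacle. For the other two, we record how strongly each sample is represented in each model, and we choose the next sample from this record. Balanced records form a convex set, so averaging preserves balance whatever the ages of the models.

Our contributions are as follows.

- For smooth convex sample losses and a strongly convex global loss, we prove $\delta=O(\eta^2)$ on every schedule (Theorem 1). No gradient-divergence bound is needed, and $\delta$ contains no staleness term. Each update still uses one sample gradient, and no gradients are stored.
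- We give a rule with two samples per update. Consider a regular graph with $n$ samples per worker, gradient variance $\sigma^2$, and a schedule independent of the sampling. The rule has floor $O(\eta^2n\sigma^2)$ plus network terms of order $\eta^2$. This is the order obtained in [8] for *synchronous* decentralized reshuffling.
- We prove two lower bounds on complete graphs with $N$ workers, for rules using at most two samples per update (Theorem 2). For small $\eta$, every rule that sees only the activation order and the worker's own cache history has floor $\Omega(\eta\sigma^2/N)$. So no analysis of the original sampling scheme can reach our bound. When $\eta\le1/(\mu Nn)$, every rule has floor $\Omega(\mu\eta^2n\sigma^2)$ on a single fixed schedule.

## 2 Related Works

### 2.1 Staleness in Decentralized Learning

DySTop [2] extends the analysis of [1] to changing topologies and keeps its Non-IID residual. The closest delay-free result is that of Wu et al. [3]. With *full* local gradients and delay-independent step sizes, they show that asynchronous decentralized gradient descent reaches the fixed point of its synchronous version.

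For noisy gradients and bounded delays, Spiridonoff et al. [4] obtain the asymptotically optimal $O(1/T)$ rate for strongly convex losses using push-sum. Zhou and Pu [5] treat non-convex losses.

Linear convergence is possible with different updates. Examples are gradient tracking with full gradients and delay-dependent step sizes [6], and variance reduction with randomized activations [7]. Our subject is the plain average-then-step update with sampled gradients. We know of no earlier $o(\eta)$ floor for it under arbitrary staleness.

### 2.2 Sample Ordering

Random reshuffling has a floor of order $\eta^2$ on one machine [9] and in synchronous networks [8]. Gradient balancing finds better orders for centralized and synchronous training [10, 11]. Islamov et al. [12] connect asynchrony with data ordering when a server applies the gradients. Theorem 2(a) shows that the gain from reshuffling does not survive the aggregation of stale models.

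We borrow several ideas. Comparing the iterate with a shifted optimum, and the three-point argument in Lemma 2, follow Mishchenko et al. [9]. Choosing the least represented item is the rule of list scheduling [13] and a special case of herding [14]. Rescaling by the stationary distribution is standard [15]. Lemma 4 combines mass pushing, as in local PageRank algorithms [16], with a potential in the spirit of Coppersmith, Tetali and Winkler [17].

## 3 Asynchronous Decentralized Federated Learning

**Table 1.** Key notations.

| Symbol | Semantics |
|---|---|
| $\mathcal D_i$, $D_i$, $\alpha_i$ | Samples of worker $i$, their number, and their share $D_i/D$ |
| $S$, $\pi$ | Aggregation matrix and its stationary distribution |
| $\lambda_i$, $\lambda$ | Learning-rate factor $\alpha_i/\pi_i$ and its maximum |
| $i(t)$, $r(t,j)$ | Active worker in round $t$, and the version of worker $j$ that it reads |
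| $a_t$, $x_t$ | Sample weights in round $t$, and the imbalance vector of version $t$ |
| $K(t)$, $K_T$ | Depth of version $t$, and the least depth of a current model after round $T$ |

### 3.1 Federated Learning

There are $N\ge2$ workers with disjoint, finite, nonempty datasets $\mathcal D_i$. Let $D=\sum_iD_i$. Sample $k$ has loss $f_k$, and
$$F_i=\frac1{D_i}\sum_{k\in\mathcal D_i}f_k,\qquad F=\sum_i\alpha_iF_i .$$
We write $w^*$ for the minimizer of $F$ and $F^*=F(w^*)$.

The network is fixed, connected and undirected. Let $\mathcal V_i$ consist of worker $i$ and its neighbors, and let $\bar D_i=\sum_{j\in\mathcal V_i}D_j$. The aggregation weights of [1] are $S_{ij}=D_j/\bar D_i$ for $j\in\mathcal V_i$, and zero otherwise. The probability vector $\pi_i\propto D_i\bar D_i$ satisfies $\pi_iS_{ij}=\pi_jS_{ji}$.

Put $\lambda_i=\alpha_i/\pi_i$, $\lambda=\max_i\lambda_i\ge1$ and $\lambda_{\min}=\min_i\lambda_i$. Then $\lambda_i\propto1/\bar D_i$, and every $\lambda_i$ equals 1 when the $\bar D_i$ are equal.

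### 3.2 ADFL Architecture with Sample Balancing

Each worker owns an initial *version* of the model, with value $w_0$ and stamp 0. In round $t\ge1$, worker $i(t)$ creates version $t$, with stamp $t$. For each $j\in\mathcal V_{i(t)}$ it reads an earlier version $r(t,j)$ owned by worker $j$. For any quantity $z$ attached to versions, write
$$\hat z_t=\sum_jS_{i(t)j}\,z_{r(t,j)} .$$

We call $(i,r)$ the *schedule*. A *fixed* schedule is a deterministic one. Results for fixed schedules extend, by conditioning, to schedules independent of the sampling.

A *rule* chooses a probability vector $a_t$ supported on at most two samples of the active worker $i=i(t)$. The updates are
$$w_t=\hat w_t-\eta\lambda_i\sum_ka_t(k)\nabla f_k(\hat w_t),\tag{1}$$
$$x_t=\hat x_t+a_t-\frac1{D_i}\mathbf 1_{\mathcal D_i}.\tag{2}$$
The *imbalance vector* $x\in\mathbb R^D$ is zero on initial versions. Its restriction to $\mathcal D_j$ is called block $j$. The update of [1] is (1) with $\lambda_i=1$ and one uniformly drawn sample.

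> **Algorithm 1.** ADFL with sample balancing. In round $t$, with $i=i(t)$:
>
> 1. Form $\hat w_t$ and $\hat x_t$ from the cached versions.
> 2. Choose $a_t$ by one of two rules, the same throughout the run. Here $e_k$ is a coordinate vector.
>    - *Greedy rule.* Set $a_t=e_k$, where $k\in\mathcal D_i$ minimizes $\hat x_t(k)$. Break ties by an order on $\mathcal D_i$ chosen before the run.
>    - *Paired rule.* Let $d_k=2-\hat x_t(k)$ for $k\in\mathcal D_i$. Draw $k$ uniformly. Independently, draw $k'$ with probability proportional to $(d_{k'}-1)_+$. With $b=\frac12\min(d_k,1)$, set $a_t=be_k+(1-b)e_{k'}$.
> 3. Apply (1) and (2), and send the new version to the neighbors.

The bookkeeping costs $D$ scalars per stored version and involves no gradients or model parameters. The vector $x_t$ can travel with the model. Alternatively, the coordinator of [1] can maintain it: the worker reports the stamps it is about to aggregate and receives $a_t$ with its EXECUTE message.

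Progress is measured by *depth*. Initial versions have depth 0, and $K(t)=1+\min_jK(r(t,j))$. After round $T$, let $\bar w_T$ be the $\alpha$-weighted average of the workers' latest versions, and let $K_T$ be their least depth. If every worker updates infinitely often and the stamps read tend to infinity, then $K_T\to\infty$.

We say that staleness is at most $\tau_{\max}$ if, for every $t$, the latest versions after round $t$ and the versions read in round $t+1$ have stamps at least $t-\tau_{\max}$. Induction then gives $K(t)\ge t/(1+\tau_{\max})$, and hence
$$K_T\ge\lfloor T/(1+\tau_{\max})\rfloor .\tag{3}$$

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1.** Each $f_k$ is convex and $L$-smooth.

**Assumption 2.** $F$ is $\mu$-strongly convex.

Assumption 1 is also used in [1], through Lemma 3 of [18]. Assumption 2 is weaker than the strong convexity of every $F_i$ required there.

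For $k\in\mathcal D_i$, let $\zeta_k=\nabla f_k(w^*)-\nabla F_i(w^*)$. Define
$$\sigma_i^2=\frac1{D_i}\sum_{k\in\mathcal D_i}\|\zeta_k\|^2,\qquad\varsigma^2=\max_i\pi_i\lambda_i^2\sigma_i^2,\qquad\Lambda=\max_i\frac{D_i}{\pi_i}.$$

Let $H_{ij}$ be the mean hitting time of $j$ from $i$ for the Markov chain $S$, with $H_{jj}=0$. Let $H$ be the largest of all the $H_{ij}$ and all the mean return times $1/\pi_j$. Conditioning on the first step gives
$$H_{ij}-\sum_lS_{il}H_{lj}=1-\mathbf 1\{i=j\}/\pi_j .\tag{4}$$
Fix any solution $(h_i)$ of the Poisson equation
$$h_i-\sum_jS_{ij}h_j=\lambda_i\nabla F_i(w^*),\tag{5}$$
and put $\bar h=\max_i\|h_i\|$. By (4) and $\nabla F(w^*)=0$, one solution is $h_i=-\sum_jH_{ij}\alpha_j\nabla F_j(w^*)$. On a complete graph, $h_i=\nabla F_i(w^*)$ is a solution. None of these constants depends on the schedule.

### 4.2 Analysis of Convergence Bounds

Throughout this section, Assumptions 1 and 2 hold and $0<\eta\le1/(2\lambda L)$.

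**A Single Round of Local Updating.** We first show that both rules keep every version balanced.

**Lemma 1.** *On every schedule, each block of $x_t$ sums to zero.*

*(a) Under the greedy rule, entries of the same block differ by at most 1. Hence $|x_t(k)|\le1$, and block $j$ has squared norm at most $D_j/4$.*

*(b) The paired rule is well defined and keeps $x_t(k)\le2$. Given the past and $\hat x_t$, the mean of $a_t(k)$ is $1/D_i-\hat x_t(k)/(2D_i)$ for $k\in\mathcal D_i$, where $i=i(t)$.*

*Proof.* The zero sums follow from (2). Both invariants define convex sets containing 0, so by induction $\hat x_t$ satisfies the relevant one.

(a) Let $m$ be the least entry of the active block of $\hat x_t$. The block lies in $[m,m+1]$, and it still does after a least entry is raised by 1. Subtracting $1/D_i$ changes no differences. The norm bound holds because numbers in a unit interval have variance at most $1/4$.

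(b) We have $d_k\ge0$ and $\sum_kd_k=2D_i$. Therefore
$$Z:=\sum_k(d_k-1)_+=2D_i-\sum_k\min(d_k,1)\ge D_i>0 .$$
Sample $k'$ receives total weight at most $1<d_{k'}$. If $k\ne k'$, sample $k$ receives $b\le d_k$. So $a_t\le d$ on $\mathcal D_i$, which gives $x_t\le2$. Finally, $1-b$ has mean $Z/(2D_i)$, so $a_t(k)$ has mean
$$\frac{\min(d_k,1)}{2D_i}+\frac Z{2D_i}\cdot\frac{(d_k-1)_+}Z=\frac{d_k}{2D_i}.\qquad\square$$

For a version $s$ owned by worker $i$, define a shift and a shifted error:
$$y_s=h_i+\sum_j\lambda_j\sum_{k\in\mathcal D_j}x_s(k)\zeta_k,\qquad u_s=w_s-w^*+\eta y_s .$$
Let $B_k(z)=f_k(w^*+z)-f_k(w^*)-\langle\nabla f_k(w^*),z\rangle$ and $\Phi_t=\sum_ka_t(k)B_k$. These functions are convex and $L$-smooth, with minimum value 0 at the origin.

**Lemma 2.** *With $\gamma=\eta\lambda_{i(t)}$, every round satisfies*
$$\|u_t\|^2+2\gamma\Phi_t(u_t)+\frac{\|u_t-\hat u_t\|^2}{\gamma L}\le\|\hat u_t\|^2+2\gamma L\eta^2\|\hat y_t\|^2 .$$

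*Proof.* By (2) and (5), $y_t-\hat y_t=\lambda_{i(t)}\sum_ka_t(k)\nabla f_k(w^*)$. Put $z=\hat w_t-w^*=\hat u_t-\eta\hat y_t$ and $g=\nabla\Phi_t(z)$. Then (1) becomes $u_t=\hat u_t-\gamma g$.

Two standard inequalities for smooth convex functions [19, Theorem 2.1.5] give
$$\Phi_t(u_t)\le\Phi_t(z)+\langle g,u_t-z\rangle+\frac L2\|u_t-z\|^2,\qquad\Phi_t(z)\le\langle g,z\rangle-\frac{\|g\|^2}{2L}.$$
Add them and multiply by $2\gamma$:
$$2\gamma\Phi_t(u_t)+\frac{\|u_t-\hat u_t\|^2}{\gamma L}\le2\gamma\langle g,u_t\rangle+\gamma L\|u_t-z\|^2 .$$
The first term on the right equals $\|\hat u_t\|^2-\|u_t\|^2-\|u_t-\hat u_t\|^2$. Since $2\gamma L\le1$, the second is at most $\|u_t-\hat u_t\|^2+2\gamma L\eta^2\|\hat y_t\|^2$. $\square$

**Key Lemmas for Analysis.** A single sample need not provide any contraction, so we follow a version back through its ancestors.

Fix a run and a round $t$. Let $(I_m)_{m\ge0}$ be a Markov chain with matrix $S$ and $I_0=i(t)$. Define the *backward walk* by $X_0=t$ and $X_{m+1}=r(X_m,I_{m+1})$, up to the time $\nu$ at which it reaches an initial version. Then $K(t)\le\nu\le t$.

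The symbols $\mathbf E$ and $\mathbf P$ refer to this walk alone, while $\mathbb E$ refers to the randomness of the rule. For any quantity $z$ and any stopping time $\theta\le\nu$, telescoping gives
$$z_t-\mathbf Ez_{X_\theta}=\mathbf E\sum_{m<\theta}(z_{X_m}-\hat z_{X_m}).\tag{6}$$

Let $\chi=1$ for the greedy rule and $\chi=L/\mu$ for the paired rule. Set
$$\ell=\lceil4H+8\chi\Lambda\rceil,\qquad\omega=\eta\lambda L\ell,\qquad c=\frac{\eta\mu\ell}{4(1+\omega)^2}.\tag{7}$$
Since $\eta\mu\ell\le\omega$, we have $c\le1/16$.

**Lemma 3.** *Let $\theta=\min(\ell,\nu)$. Put $c_t=c$ if $\mathbf P(\nu<\ell)\le1/4$, and $c_t=0$ otherwise. On every run,*
$$(1+c_t)\|u_t\|^2\le\mathbf E\|u_{X_\theta}\|^2+2\eta^3\lambda L\,\mathbf E\sum_{m<\theta}\|\hat y_{X_m}\|^2 .\tag{8}$$

*Proof.* Define the nonnegative quantities
$$\mathcal B=2\eta\,\mathbf E\sum_{m<\theta}\lambda_{I_m}\Phi_{X_m}(u_{X_m}),\qquad\mathcal G=\frac1{\eta\lambda L}\mathbf E\sum_{m<\theta}\|u_{X_m}-\hat u_{X_m}\|^2,$$
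$$\mathcal M=\mathbf E\sum_{m<\theta}\|u_{X_{m+1}}-\hat u_{X_m}\|^2 .$$
The conditional mean of $u_{X_{m+1}}$ is $\hat u_{X_m}$. Summing Lemma 2 along the walk therefore shows that $\|u_t\|^2+\mathcal B+\mathcal G+\mathcal M$ is at most the right side of (8). It remains to prove $\mathcal B+\mathcal G+\mathcal M\ge c\|u_t\|^2$ when $\mathbf P(\nu<\ell)\le1/4$. To do so, we bound
$$\mathcal A=\mathbf E\sum_{m<\theta}\lambda_{I_m}\Phi_{X_m}(u_t)$$
from both sides.

*Upper bound.* The difference $u_{X_{m\wedge\theta}}-u_t$ is a sum of martingale increments $u_{X_{l+1}}-\hat u_{X_l}$ and of at most $\ell$ terms $\hat u_{X_l}-u_{X_l}$. Hence
$$\mathbf E\|u_{X_{m\wedge\theta}}-u_t\|^2\le(\sqrt{\mathcal M}+\sqrt{\omega\mathcal G})^2\le(1+\omega)(\mathcal M+\mathcal G).$$
Smoothness and $\|\nabla\Phi_s\|^2\le2L\Phi_s$ give $\Phi_s(u_t)\le2\Phi_s(u_s)+L\|u_t-u_s\|^2$. Consequently,
$$\eta\mathcal A\le\mathcal B+\omega(1+\omega)(\mathcal M+\mathcal G)\le(1+\omega)^2(\mathcal B+\mathcal G+\mathcal M).\tag{9}$$

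*Lower bound.* Let $V_j=\mathbf E\,\#\{m<\theta:I_m=j\}$. Apply (6) to the quantity that equals $H_{ij}$ on versions owned by $i$. By (4), this gives $V_j\ge\pi_j(\mathbf E\theta-H)$. Applying (6) to $x$ gives, for $k\in\mathcal D_j$,
$$\mathbf E\sum_{m<\theta}a_{X_m}(k)=\frac{V_j}{D_j}+x_t(k)-\mathbf Ex_{X_\theta}(k).$$
Let
$$\Psi=\sum_j\frac{\alpha_j}{D_j}\sum_{k\in\mathcal D_j}B_k(u_t)=F(w^*+u_t)-F^*\ge\frac\mu2\|u_t\|^2 .$$
Since $\lambda_j\pi_j=\alpha_j$, we obtain
$$\mathcal A\ge(\mathbf E\theta-H)\Psi-\sum_j\lambda_j\sum_{k\in\mathcal D_j}\big(\mathbf Ex_{X_\theta}(k)-x_t(k)\big)B_k(u_t).$$

We bound the double sum by $2\chi\Lambda\Psi$, using $\lambda_jD_j\le\alpha_j\Lambda$. Under the greedy rule each bracket is at most 2, which gives $2\Lambda\Psi$. Under the paired rule each bracket is at most $2-x_t(k)$. These numbers are nonnegative and sum to $2D_j$ over $\mathcal D_j$. As $B_k(u_t)\le\frac L2\|u_t\|^2$, the double sum is then at most $\Lambda L\|u_t\|^2\le2(L/\mu)\Lambda\Psi$.

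Now $\mathbf E\theta\ge3\ell/4$ and $H+2\chi\Lambda\le\ell/4$. Thus $\mathcal A\ge\ell\mu\|u_t\|^2/4$, and (9) completes the proof. $\square$

The next lemma limits how far a schedule can concentrate influence on a few versions.

**Lemma 4.** *Let $0<\beta\le1/(2H+2)$ and $p_s=\mathbf E\sum_{m<\nu}e^{-\beta m}\mathbf 1\{X_m=s\}$. On every schedule,*
$$\sum_{s=1}^tp_s^2/\pi_{i(s)}\le2/\beta .$$

*Proof.* Let $q=e^{-\beta}$, $G=\sum_{m\ge0}q^mS^m$ and $\Gamma=G\,\mathrm{diag}(\pi)^{-1}$. By reversibility, $\Gamma$ is symmetric. Its entries are nonnegative.

Place unit mass on version $t$. For $s=t,t-1,\dots,1$, remove the mass on $s$, which equals $p_s$, and add $qS_{i(s)l}\,p_s$ to each version $r(s,l)$. Let the row vector $v$ list the total mass on each worker's versions, and let $Q=v\Gamma v^\top\ge0$.

With $j=i(s)$, processing $s$ subtracts $p_se_j^\top(\mathrm{Id}-qS)$ from $v$. We have $e_j^\top(\mathrm{Id}-qS)\Gamma=e_j^\top/\pi_j$, and $v_j\ge p_s$ before the step. So $Q$ changes by
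$$\frac{-2p_sv_j+p_s^2(1-qS_{jj})}{\pi_j}\le-\frac{p_s^2}{\pi_j}.$$
The sum in the lemma is therefore at most the initial value $G_{ii}/\pi_i$, where $i=i(t)$.

The strong Markov property and Jensen's inequality give $G_{ji}\ge q^HG_{ii}$ for all $j$. Also $\sum_j\pi_jG_{ji}=\pi_i/(1-q)$. Hence
$$G_{ii}/\pi_i\le q^{-H}/(1-q)\le e^{\beta(H+1)}/\beta\le2/\beta.\qquad\square$$

**Lemma 5.** *Every version satisfies $\mathbb E\|y_t\|^2\le Y^2$ in each of the following settings. In setting (A) the bound holds on every run.*

- *(A) Greedy rule and any schedule, even one that depends on the samples:* $\;Y=\bar h+\frac12\sum_j\lambda_jD_j\sigma_j$.
- *(B) Greedy rule with independent uniformly random tie-breaking orders, and a fixed schedule:* $\;Y^2=\bar h^2+\frac12\sum_j\lambda_j^2D_j\sigma_j^2$.
- *(C) Paired rule and a fixed schedule:* $\;Y^2=\bar h^2+48\varsigma^2(\Lambda+H\ln4N)$.

*Proof.* The claim is immediate for initial versions, so let $t\ge1$.

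(A) By Cauchy–Schwarz and Lemma 1(a), $\|\sum_{k\in\mathcal D_j}x_t(k)\zeta_k\|\le D_j\sigma_j/2$.

(B) Listed in tie-breaking order, the entries of block $j$ are determined by the schedule. The sums $\sum_{k\in\mathcal D_j}x_t(k)\zeta_k$ are thus independent over $j$ and have mean zero. The sum vanishes if $D_j=1$.

If $D_j\ge2$, two distinct positions in a random order of the $\zeta_k$ have mean inner product $-\sigma_j^2/(D_j-1)$. Because the block sums to zero, the second moment of the sum is $\frac{D_j}{D_j-1}\sigma_j^2$ times the squared norm of the block. This is at most $D_j\sigma_j^2/2$.

(C) *Step 1: a linear representation.* Let $\epsilon_s$ be $a_s$ minus its conditional mean. By Lemma 1(b), an update by worker $j$ multiplies block $j$ of $\hat x_s$ by $\rho_j=1-1/(2D_j)$ and adds $\epsilon_s$. It leaves the other blocks unchanged.

Let $T^j_0<T^j_1<\cdots$ be the times $m\ge0$ with $I_m=j$. Unrolling the recursion gives $x_t=\sum_{s\le t}P_s\epsilon_s$, with deterministic coefficients
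$$P_s=\mathbf E\sum_{l\ge0}\rho_j^{\,l}\,\mathbf 1\{T^j_l<\nu,\ X_{T^j_l}=s\},\qquad j=i(s).$$
In particular, all imbalance vectors have mean zero, so $\mathbb Ea_s$ is uniform on $\mathcal D_j$. By convexity,
$$\mathbb E\Big\|\sum_k\epsilon_s(k)\zeta_k\Big\|^2\le\mathbb E\sum_ka_s(k)\|\zeta_k\|^2=\sigma_j^2 .$$
The $\epsilon_s$ are martingale differences, so
$$\mathbb E\|y_t\|^2\le\bar h^2+\sum_sP_s^2\lambda_{i(s)}^2\sigma_{i(s)}^2 .\tag{10}$$

*Step 2: visits to $j$ are rarely late.* We use Khasminskii's argument. Let $R$ be the first positive time at which the chain is at $j$, and let $z=e^{1/(2H)}$. The identity $z^R=1+(1-1/z)\sum_{m<R}z^{R-m}$ and the Markov property give, from any start $i$,
$$\mathbf E_iz^R\le1+\frac{\mathbf E_iR}{2H}\max_{i'}\mathbf E_{i'}z^R .$$
The same inequality holds with $R$ truncated at any level. Since $\mathbf E_iR\le H$, monotone convergence shows that the maximum is at most 2. It follows that $\mathbf E_jz^R\le1+1/(H\pi_j)\le z^{2/\pi_j}$.

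Thus $z^{T^j_l-2l/\pi_j}$ is a nonnegative supermartingale in $l$, with initial mean at most 2. Put $A=H\ln4N$, and let $\mathcal E_j$ be the event that $T^j_l>2l/\pi_j+A$ for some $l$. The maximal inequality gives $\mathbf P(\mathcal E_j)\le2z^{-A}=N^{-1/2}$.

*Step 3: comparison with Lemma 4.* Take $\beta=1/(4\Lambda+2A)$, which is admissible in Lemma 4. Outside $\mathcal E_j$ we have $\beta(T^j_l-A)\le l/(2D_j)$, so $\rho_j^{\,l}\le\sqrt e\,e^{-\beta T^j_l}$. Hence $P_s\le\sqrt e\,p_s+p'_s$, where $p'_s$ is the contribution of $\mathcal E_j$ to $P_s$.

The walk visits each version at most once, so $p'_s\le N^{-1/2}$. Summing the geometric series gives $\sum_{s:\,i(s)=j}p'_s\le2D_jN^{-1/2}$. By Lemma 4, the sum in (10) is at most
$$\frac{4e\varsigma^2}\beta+\frac4N\sum_j\lambda_j^2\sigma_j^2D_j\le\varsigma^2\Big(\frac{4e}\beta+4\Lambda\Big)\le\frac{12\varsigma^2}\beta\le48\varsigma^2(\Lambda+A).\qquad\square$$

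**Convergence Bound of ADFL with Sample Balancing.**

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\eta\le1/(2\lambda L)$. In each setting of Lemma 5, Algorithm 1 satisfies*
$$\mathbb E[F(\bar w_T)]-F^*\le\kappa\,(F(w_0)-F^*)+\delta,$$
*where, with $\omega$ from (7),*
$$\kappa=\frac{5L}\mu\exp\Big(-\frac{\eta\mu K_T}{5(1+\omega)^2}\Big),\qquad\delta=12\lambda(1+\omega)^2\,\frac{L^2}\mu\,\eta^2Y^2 .$$
*If every $f_k$ is $\mu$-strongly convex, one may instead take*
$$\kappa=\frac{4L}\mu(1+\eta\lambda_{\min}\mu)^{-K_T},\qquad\delta=\frac{5L^2}\mu\,\eta^2Y^2 .$$
*In setting (A), both bounds hold on every run, without the expectation.*

*Proof.* Let $U_s=\mathbb E\|u_s\|^2$. In setting (A), fix the run and omit $\mathbb E$ throughout. In settings (B) and (C), the law of the walk is deterministic, so $\mathbb E$ and $\mathbf E$ commute.

Lemma 5 and convexity give $\mathbb E\|\hat y_s\|^2\le Y^2$. On initial versions, $U_s$ is at most
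$$U^\circ=\frac4\mu(F(w_0)-F^*)+2\eta^2Y^2 .$$
Put $U^*=8\lambda(1+\omega)^2(L/\mu)\eta^2Y^2$, so that $cU^*=2\eta^3\lambda L\ell Y^2$. Lemma 3 yields
$$(1+c_t)U_t\le\mathbf EU_{X_\theta}+cU^*.\tag{11}$$
We show by induction on the stamp that
$$U_t\le(1+c)^{-\lfloor K(t)/\ell\rfloor}U^\circ+U^*.\tag{12}$$
If $c_t=c$, this follows from (11), because $K(X_\theta)\ge K(t)-\ell$. If $c_t=0$, then $K(t)<\ell$, and $X_\theta$ is an initial version with probability above $1/4$. In that case (11) gives $U_t\le U^\circ+\frac34U^*+cU^*\le U^\circ+U^*$.

Since $c\le1/16$, we have $\ln(1+c)\ge16c/17$. The factor in (12) is therefore at most $\frac{17}{16}\exp\big(-\eta\mu K(t)/(5(1+\omega)^2)\big)$. By smoothness of $F$ and convexity of the squared norm,
$$\mathbb E[F(\bar w_T)]-F^*\le L\big(\max_sU_s+\eta^2Y^2\big),\tag{13}$$
where $s$ ranges over the workers' latest versions. Substituting (12) proves the first bound.

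If every $f_k$ is $\mu$-strongly convex, then $\Phi_t(u)\ge\frac\mu2\|u\|^2$. With $\gamma=\eta\lambda_{i(t)}$, Lemma 2 gives
$$(1+\gamma\mu)U_t\le\sum_jS_{i(t)j}U_{r(t,j)}+2\gamma L\eta^2Y^2 .$$
By induction, $U_t\le(1+\eta\lambda_{\min}\mu)^{-K(t)}U^\circ+2(L/\mu)\eta^2Y^2$. Then (13) proves the second bound. $\square$

**Corollary 1.** *Under Assumptions 1 and 2, in any setting of Lemma 5, suppose staleness is at most $\tau_{\max}$. Let $K=\lfloor T/(1+\tau_{\max})\rfloor\ge2$ satisfy $K/\ln K\ge40\lambda\ell L/\mu$. Then $\eta=40\ln K/(\mu K)$ gives*
$$\mathbb E[F(\bar w_T)]-F^*\le\frac{5L\,(F(w_0)-F^*)}{\mu K^2}+O\Big(\frac{\lambda L^2Y^2\ln^2K}{\mu^3K^2}\Big),$$
*with an absolute implied constant.*

*Proof.* The condition on $K$ gives $\omega\le1$, and hence $\eta\le1/(2\lambda L)$. Apply Theorem 1 and (3). $\square$

*Comparison with [1].* The floor falls from $\Theta(1)$ to $O(\eta^2)$, and Non-IID data enter only through gradients at $w^*$. The exponent of $\kappa$ no longer carries the activation frequencies $\psi_i$ of [1], whose average is $1/N$. The gain concerns small learning rates and high accuracy. Because of the factors $L/\mu$, $Y^2$ and $(1+\omega)^2$, our bound is not smaller for every $\eta$ and $T$.

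*The rescaling is needed.* The proofs use the weights $\alpha_i$ only through $\lambda_i\pi_i=\alpha_i$ and $\sum_i\alpha_i=1$. With a common learning rate, they apply instead to $\sum_i\pi_iF_i$, provided it is strongly convex. The models then approach an $O(\eta)$ neighborhood of its minimizer, which in general differs from $w^*$.

## 5 Limits of Sample Ordering in ADFL

### 5.1 Problem Formulation

Take the complete graph with $n\ge10$ samples per worker. Then $S_{ij}=1/N$ and $\lambda_i=1$. For $w\in\mathbb R^D$ and $k\in\mathcal D_i$, let
$$f_k(w)=\frac\mu2\|w\|^2-\sigma\langle\varphi_k,w\rangle,\qquad\varphi_k=\frac{e_k-\frac1n\mathbf 1_{\mathcal D_i}}{\sqrt{1-1/n}}.\tag{14}$$
Let $w_0$ be a multiple of the all-ones vector, which is orthogonal to every $\varphi_k$.

Here $F_i=F=\frac\mu2\|w\|^2$, $L=\mu$, $\sigma_i=\sigma$ and $H=N$, and we may take $\bar h=0$. With $\rho=1-\eta\mu$, the update is
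$$w_t=\rho\hat w_t+\eta\sigma\sum_ka_t(k)\varphi_k .$$

Call a rule *blind* if $a_t$ is a function of three things:

- a random seed, possibly shared by all workers;
- the activations $i(1),\dots,i(t)$;
- the stamps that worker $i(t)$ has itself read so far.

The function may be designed with full knowledge of the losses, $\eta$ and $T$. Uniform sampling, random reshuffling, cyclic orders and all precomputed orders are blind. Rules that inspect the current model are not.

### 5.2 Performance Analysis

**Theorem 2.** *There is an absolute constant $c_*>0$ such that the following hold on instance (14), for rules using at most two samples per update.*

*(a) Let $N$ be even, $0<\eta\le1/(144\mu)$ and $T=NM$ with $M\ge1$. For every blind rule, there is a fixed schedule with $\tau_{\max}\le3N$ such that*
$$\mathbb E[F(\bar w_T)]-F^*\ge\begin{cases}c_*\eta\sigma^2/N,&M\ge1/(\eta\mu),\\ c_*(F(w_0)-F^*),&M<1/(\eta\mu).\end{cases}$$
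*In particular, the error is at least $c_*\min\{F(w_0)-F^*,\ \sigma^2/(\mu T)\}$.*

*(b) Let $0<\eta\le1/(\mu D)$. There is a fixed schedule with $\tau_{\max}\le N^2$ such that every rule satisfies*
$$\limsup_{T\to\infty}\mathbb E[F(\bar w_T)]-F^*\ge c_*\mu\eta^2n\sigma^2 .$$

*Proof.* Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Other symbols introduced in this proof are local to each part.

**(a)** *The schedule.* Split the workers into two equal groups and run sweeps of $N$ rounds. In sweep $m+1$, every worker updates once, in a fixed order, from the versions of sweep $m$. There is one exception, governed by independent fair coins $\varepsilon_m\in\{0,1\}$. If $\varepsilon_m=1$, the second group reads the first group's versions from sweep $m-1$. Sweeps $0$ and $-1$ denote the initial versions.

Caches never revert to older versions, and $\tau_{\max}\le3N$. It suffices to prove the bound on average over the coins, since some coin sequence then attains it.

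Suppose first that $M<1/(\eta\mu)$. The component of $\bar w_T$ along $w_0$ has length at least $\rho^M\|w_0\|\ge\|w_0\|/3$, which proves this case. From now on, let $M\ge1/(\eta\mu)$.

*Reduction to two sequences.* Project all models onto the span of the first group's vectors $\varphi_k$. Let $p_m$ and $q_m$ be the two group averages after sweep $m$. Put $o_m=(p_m+q_m)/2$ and $\Delta_m=p_m-p_{m-1}$. Then $o_M$ is the projection of $\bar w_T$. We have $p_{-1}=p_0=q_0=0$ and
$$p_{m+1}=\rho o_m+\eta z_m,\qquad q_{m+1}=\rho o_m-\frac\rho2\varepsilon_m\Delta_m .\tag{15}$$
Here $z_m$ is the first group's average of $\sigma\sum_ka_t(k)\varphi_k$.

The stamps read by the first group do not depend on the coins. As the rule is blind, $(z_m)$ is independent of the coins. Each $a_t$ has $\frac12\le\|a_t\|^2\le1$, different workers contribute orthogonal vectors, and $n\ge10$. With $s^2=2\sigma^2/N$, it follows that $\frac23s\le\|z_m\|\le s$.

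From (15), for $m\ge1$,
$$\Delta_{m+1}+\frac\rho4\varepsilon_{m-1}\Delta_{m-1}+\eta\mu\,o_m=\eta\Big(z_m-\frac12z_{m-1}\Big).\tag{16}$$
The right side has norm between $\eta s/6$ and $3\eta s/2$. Induction in (15) gives $\|p_m\|,\|q_m\|\le s/\mu$. Induction in (16) then gives $\|\Delta_m\|\le4\eta s$, and so $\|o_{m+1}-o_m\|\le3\eta s$.

*The coins create variance.* Condition on $(z_m)$ and reveal the coins in order. Coin $m$ changes the conditional mean of $o_M$ by
$$-\frac\rho2\,g_{M-m-1}\Big(\varepsilon_m-\frac12\Big)\Delta_m .$$
Here $g_l$ is the value of $(p+q)/2$ after $l$ steps of the mean dynamics
$$(p,p^-,q)\mapsto\Big(\rho\,\frac{p+q}2,\ \ p,\ \ \rho\,\frac{p+p^-+2q}4\Big),$$
started at $(0,0,1)$.

We have $g_0=1/2$ and $g_1=\rho/2$. After two steps, all three entries are at least $\frac38\rho^2$. Each later step multiplies their minimum by at least $\rho$, so $g_l\ge\frac38\rho^l$ for all $l$. By orthogonality of martingale increments,
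$$\mathbb E\|o_M\|^2\ge\frac9{1024}\sum_{m<M}\rho^{2(M-m)}\,\mathbb E\|\Delta_m\|^2 .\tag{17}$$

*The increments cannot all be small.* We must show $\mathbb E\|o_M\|^2=\Omega(\eta s^2/\mu)$. This is clear if $\|o_M\|_{L^2}>s/(24\mu)$, so assume otherwise.

Let $J=\lfloor1/(72\eta\mu)\rfloor\ge2$. For $M-J\le m\le M$ we have $\mu\|o_m\|_{L^2}\le s/12$. Hence (16) gives $\|\Delta_{m+1}\|_{L^2}+\|\Delta_{m-1}\|_{L^2}\ge\eta s/12$. Squaring and summing over $M-J\le m\le M-2$ yields
$$\sum_{m=M-J-1}^{M-1}\mathbb E\|\Delta_m\|^2\ge\frac{(J-1)\eta^2s^2}{576}.$$
Finally, $J-1\ge1/(216\eta\mu)$ and $\rho^{2(J+1)}\ge1/2$. Substituting in (17) proves the claim.

**(b)** *The schedule.* In each phase, worker 1 updates once from the latest versions. The other workers then perform $N$ sweeps. Each sweep reads worker 1's new version and the other workers' versions from the start of that sweep. A phase has $1+N(N-1)$ rounds, and $\tau_{\max}\le N^2$.

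Project onto the span of worker 1's vectors $\varphi_k$. After phase $m$, let $p_m$ be worker 1's model, $q_m$ the common model of the others, and $o_m=\frac1Np_m+(1-\frac1N)q_m$. Then
$$p_{m+1}=\rho o_m+\eta z_m,\qquad q_{m+1}=\theta q_m+\phi p_{m+1}.$$
Here $z_m$ is worker 1's value of $\sigma\sum_ka_t(k)\varphi_k$, and
$$\theta=\rho^N\Big(1-\frac1N\Big)^N,\qquad\phi=\frac\rho N\sum_{l<N}\rho^l\Big(1-\frac1N\Big)^l .$$
Since $\rho^N\ge1-1/n\ge0.9$, we have $\phi\ge0.9(1-1/e)>1/2$. Also $\rho^N\le\theta+\phi\le1$.

Set $c_0=\frac1N+(1-\frac1N)\phi$ and $c_1=\theta/N\le\frac12$. Then $\phi\le c_0-c_1\le1-\theta$ and $o_{m+1}-\theta o_m=c_0p_{m+1}-c_1p_m$. Eliminating $p$ gives, for $m\ge1$,
$$\eta(c_0z_m-c_1z_{m-1})=(o_{m+1}-o_m)-\rho c_1(o_m-o_{m-1})+\psi o_m,\tag{18}$$
where $\psi=1-\theta-\rho(c_0-c_1)$. Note that $0\le\psi\le1-\theta-\rho\phi\le(N+1)\eta\mu$.

*Summing over a window.* Sum (18) over $J=\lfloor n/4\rfloor-1\ge1$ consecutive values of $m$. Let $V$ be the largest $\|o_m\|_{L^2}$ that appears. The differences telescope and $J\psi\le1/2$, so the right side has $L^2$-norm at most $4V$.

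The left side equals $\eta\sigma\sum_kb_k\varphi_k$. The vector $b$ has at most $2(J+1)\le n/2$ nonzero entries, and $\sum_kb_k=(c_0-c_1)J\ge J/2$. By Cauchy–Schwarz,
$$\Big\|\sum_kb_k\varphi_k\Big\|^2\ge\|b\|^2-\frac1n\Big(\sum_kb_k\Big)^2\ge\frac{J^2}4\Big(\frac1{2(J+1)}-\frac1n\Big)\ge\frac J{32}.$$
Thus $V^2\ge\eta^2\sigma^2J/512$ in every such window. Since $J\ge n/11$, the claim follows. $\square$

On instance (14), Theorem 1 gives the paired rule the floor $\delta=240\mu\eta^2\sigma^2(n+\ln4N)$ on every fixed schedule. Suppose $n\ge\max(10,\ln N)$ and $\eta\le1/(\mu D)$, and take the worst case over fixed schedules with $K_T\to\infty$. The best floor achievable with at most two samples per update is then $\Theta(\mu\eta^2n\sigma^2)$, and the paired rule attains it.

## 6 Conclusion

For smooth convex sample losses and a strongly convex global loss on a fixed connected undirected network, sample balancing with rescaled learning rates lowers the error floor of ADFL to $O(\eta^2)$, independently of staleness. No blind rule achieves this.

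Two questions remain. We have not shown that the dependence on $L/\mu$ or on the network is optimal. Also, on instance (14) our bound for the single-sample greedy rule exceeds the lower bound by a factor of order $N$, and we do not know whether one sample per update suffices to close this gap.

## References

1. Ma, Q., Liu, J., Jia, Q., Zhou, X., Hu, Y., Xie, R.: Dynamic staleness control for asynchronous federated learning in decentralized topology. In: WASA 2024. LNCS, vol. 14998, pp. 99–117 (2025)
2. Shi, Y., et al.: DySTop: dynamic staleness control and topology construction for asynchronous decentralized federated learning. arXiv:2508.01996
3. Wu, X., Liu, C., Magnússon, S., Johansson, M.: Asynchronous distributed optimization with delay-free parameters. arXiv:2312.06508
4. Spiridonoff, A., Olshevsky, A., Paschalidis, I.C.: Robust asynchronous stochastic gradient-push: asymptotically optimal and network-independent performance for strongly convex functions. J. Mach. Learn. Res. **21** (2020)
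5. Zhou, Y., Pu, S.: Asynchronous decentralized SGD under non-convexity: a block-coordinate descent framework. arXiv:2505.10322
6. Tian, Y., Sun, Y., Scutari, G.: Achieving linear convergence in distributed asynchronous multi-agent optimization. arXiv:1803.10359
7. Hendrikx, H., Bach, F., Massoulié, L.: Asynchronous accelerated proximal stochastic gradient for strongly convex distributed finite sums. arXiv:1901.09865
8. Huang, K., Li, X., Milzarek, A., Pu, S., Qiu, J.: Distributed random reshuffling over networks. arXiv:2112.15287
9. Mishchenko, K., Khaled, A., Richtárik, P.: Random reshuffling: simple analysis with vast improvements. In: NeurIPS (2020)
10. Lu, Y., Guo, W., De Sa, C.: GraB: finding provably better data permutations than random reshuffling. arXiv:2205.10733
11. Cooper, A.F., et al.: Coordinating distributed example orders for provably accelerated training. arXiv:2302.00845
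12. Islamov, R., Safaryan, M., Alistarh, D.: AsGrad: a sharp unified analysis of asynchronous-SGD algorithms. arXiv:2310.20452
13. Graham, R.L.: Bounds for certain multiprocessing anomalies. Bell Syst. Tech. J. **45**(9), 1563–1581 (1966)
14. Welling, M.: Herding dynamical weights to learn. In: ICML (2009)
15. Sayed, A.H.: Adaptation, learning, and optimization over networks. Found. Trends Mach. Learn. **7**(4–5), 311–801 (2014)
16. Andersen, R., Chung, F., Lang, K.: Local graph partitioning using PageRank vectors. In: FOCS (2006)
17. Coppersmith, D., Tetali, P., Winkler, P.: Collisions among random walks on a graph. SIAM J. Discrete Math. **6**(3), 363–374 (1993)
18. Nguyen, L., et al.: SGD and Hogwild! convergence without the bounded gradients assumption. In: ICML, pp. 3750–3758 (2018)
19. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
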